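# Online Geometric Optimization in the Bandit Setting Against an Adaptive Adversary That Sees the Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit linear optimization over a set $S\subseteq\mathbb R^n$ that is accessible only through an offline optimization oracle. McMahan and Blum [1] obtained regret $O(\mathrm{poly}(n)\,T^{3/4}\sqrt{\ln T})$ for this problem against an adaptive adversary. We allow a stronger adversary, which may also look at the current decision and then alter the reported cost, by a known total of at most $C$ over the game. We give a polynomial-time algorithm whose regret, with probability $1-\delta$, is
$$O\!\left(n\,(\sqrt T+C)\,\ln T\,\sqrt{\ln(T/\delta)}\right).$$
Both terms are optimal up to logarithms. The best previous polynomial-time bound was $\tilde O(n^3\sqrt T+n^{5/2}C)$. Di and Gu [2] recently reached the optimal rate in exponential time and left open whether an efficient algorithm can do so. We also show that, with polynomially many oracle calls, a term $\tilde\Omega(nC)$ is unavoidable even if the alterations are fixed before play.

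## 1 Introduction

In the online optimization problem of Kalai and Vempala [3], an algorithm repeatedly picks a decision $x^t\in S\subseteq\mathbb R^n$ and pays $c^t\cdot x^t$, where an adversary picks $c^t$. The set $S$ may be enormous, but an oracle optimizes any linear function over it. In the bandit version, the algorithm sees only its own cost. Routing is the usual example: $S$ is the set of paths in a network, the oracle computes shortest paths, and the feedback is the end-to-end delay.

Awerbuch and Kleinberg [4] treated general $S$ against an oblivious adversary. McMahan and Blum [1] handled an adaptive one, measuring regret against the best decision for the costs that actually occurred. Their exponent $3/4$ was lowered to $2/3$ by Dani and Hayes [5] and, without efficiency, to $1/2$ by Bartlett et al. [6]. Zimmert and Lattimore [7] obtained $\tilde O(n\sqrt T)$, again without efficiency, matching the lower bound of [8]. The successive polynomial-time bounds are $\tilde O(n^{7/2}\sqrt T)$ [9], $\tilde O(n^2\sqrt T)$ [7] and, as a special case of a result for convex losses, $\tilde O(n^{3/2}\sqrt T)$ [10]. If the comparator must be fixed before play, $\tilde O(n\sqrt T)$ is known in polynomial time [11].

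These results assume that the adversary never reacts to the current decision. A compromised router, however, can see a packet and then delay it. This is the *strong corruption* model: after seeing $x^t$, the adversary may change the feedback, subject to a total budget $C$. Liu, Tajdini, Wagenmaker and Wei [12] obtained regret $\tilde O(n^{3/2}\sqrt T+nC)$ in this model, and $\tilde O(n^3\sqrt T+n^{5/2}C)$ in polynomial time. Di and Gu [2] obtained $\tilde O(n\sqrt T+nC)$, whose second term matches the lower bound of [13]. Their algorithm runs on an exponentially large discretization of $S$, and they pose an efficient algorithm as an open problem.

We solve this problem, using only the oracle assumed in [1]. Thus the main theorem of [1] holds with the optimal rate $\tilde O(n\sqrt T)$, with high probability, even if the adversary chooses the costs after seeing the decision on $\sqrt T$ rounds of its choice.

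The idea is to make the cost estimates essentially Gaussian. The algorithm keeps a matrix $A$. It draws a standard Gaussian $g$ and tries to play a decision correlated with $g$, so that the observed cost times $\pm Ag$ estimates $c^t$. The mean of the decision must be the point $\mu$ recommended by Follow the Perturbed Leader.

Finding such a way to play is a convex feasibility problem. When it has no solution, a separating hyperplane supplies a direction in which to enlarge $A$. It also supplies a *linear* function that bounds the resulting extra error on all of $S$ at once. We award this function as a bonus, which the oracle can handle because it is linear. Its value at $\mu$ is at most a constant times the growth of $\ln\det A$, so all the bonuses together cost only $O(n\ln T)$ times their scale.

Several ingredients come from earlier work. Bonuses that cancel estimation error appear in [14, 6, 7], and linear bonuses in [15]. Charging the growth of a matrix to its log-determinant is used against corruption in [12, 2]. Normalizing the estimate so that a corruption enters the learner's own loss with weight one is from [2]. We use the smoothing view of perturbed leaders [16] and a perturbation that shrinks over time, as in random playout [17]. Wei [18] uses data-dependent Gaussian perturbations for linear bandits, and obtains $\tilde O(n^{5/4}\sqrt T)$ from the oracle alone, for a fixed comparator and no corruption. Our matrix $A$ is an online relative of the $\ell$-position of convex geometry. The new step is the alternative between a Gaussian estimator and a cheap linear bonus.

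## 2 Problem Formalization

Superscripts index rounds, and $c^{1:t}=c^1+\dots+c^t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $g,g'$ denote independent standard Gaussian vectors.

The set $S$ is compact. The algorithm knows the horizon $T\ge2$, the budget $C\ge0$ and a confidence level $\delta\in(0,1/2]$. Round $t$ proceeds as follows.

1. Knowing the entire past, the adversary picks $c^t$ with $|c^t\cdot x|\le1$ for all $x\in S$.
2. The algorithm picks $x^t\in S$.
3. An honest observation $\ell^t\in[-1,1]$ is generated. Its mean, given everything so far including the algorithm's coins, is $c^t\cdot x^t$.
4. The adversary sees all of this and reports $z^t\in[-1,1]$. The algorithm observes only $z^t$.

The reports must satisfy $\sum_t|z^t-\ell^t|\le C$. We define
$$\mathrm{regret}=\sum_{t=1}^T c^t\cdot x^t-\min_{y\in S}c^{1:T}\cdot y .$$
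The setting of [1] is the case $z^t=\ell^t=c^t\cdot x^t$, with costs divided by their bound $M$. The setting of [2] is covered after scaling by a constant. Running time counts oracle calls, operations on real numbers, and uniform or Gaussian random draws.

We choose coordinates once, before play. Append a coordinate $1$ to every decision and pass to the span of the resulting set, which has dimension $d\le n+1$. Awerbuch and Kleinberg [4] compute, with polynomially many oracle calls, a basis of decisions in which every decision has coefficients in $[-2,2]$. In this basis,
$$e_1,\dots,e_d\in S\subseteq[-2,2]^d,\qquad \mathbf 1\cdot x=1\quad\text{for all }x\in K:=\mathrm{conv}\,S .$$
Hence $|x|\le2\sqrt d$ on $K$, and $|c^t|\le\sqrt d$. Let $h(\theta)=\max_{x\in S}\theta\cdot x$, and let $\mathcal R(\theta)$ be the maximizer returned by the oracle. We assume $d\le T$ and $C\le T$, since otherwise our bound follows from $\mathrm{regret}\le2T$.

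## 3 Algorithm

We call the algorithm GPB, for *Gaussian Probing with Bonuses*. For a sufficiently large absolute constant $c_0$, its parameters are
$$L=c_0\sqrt{\ln(T/\delta)},\qquad \kappa=L(C+12\sqrt T),\qquad \varepsilon=\frac1{2T},\qquad s_t=8L\sqrt{2T-t}.$$
Note that $s_t\le\kappa$ for $0\le t\le T$. The value and the mean of the perturbed leader are
$$F_t(\theta,A)=E\,h(\theta+s_tAg+g'),\qquad \mu_t(\theta,A)=E\,\mathcal R(\theta+s_tAg+g')=\nabla_\theta F_t(\theta,A).$$
To *estimate* $\mu_t(\theta,A)$ means to average enough independent oracle answers to reach accuracy $\varepsilon/(8(1+\|A\|))$. Such an estimate always lies in $K$.

A *rule* $\pi$ is a randomized map from $g$ to a pair $(\sigma,x)\in\{-1,1\}\times S$. Its moments are
$$\Gamma(\pi)=E[\sigma A^\top x\,g^\top],\qquad m(\pi)=E[x].$$
The subroutine FIT$(A,\mu)$, specified in Appendix A, returns one of two things. The first is an efficiently executable rule with
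$$\|\Gamma(\pi)-I\|\le\varepsilon,\qquad |m(\pi)-\mu|\le\varepsilon. \tag{1}$$
The second is a matrix $U$ and a vector $v$ with $\|U\|\le1$, $|v|\le1$ and
$$E\max_{y\in S}\big(|y\cdot AUg|+v\cdot y\big)\le \operatorname{tr}U+v\cdot\mu-\varepsilon/8. \tag{2}$$
In the second case GPB takes a *widening step* and tries again.

```
A = I/(8d);   b = (1,...,1);   θ = κ b
for t = 1,...,T do
    repeat
        μ = estimate of μ_{t-1}(θ, A)
        call FIT(A, μ)
        if it returns (U, v) then                      (widening step)
            ρ = (h(v) + 4 tr U)(1,...,1) − v
            α = ε / (16 √d κ² (64 d² + ‖A‖²))
            A = A + α A U;   b = b + α ρ;   θ = θ + κ α ρ
    until FIT returns a rule π
    μ' = estimate of μ_t(θ, A)
    a = Aᵀ μ';   ā = a/|a|²;   P = I − a aᵀ/|a|²
    draw a fresh standard Gaussian g^t, and (σ^t, x^t) from π(g^t)
    play x^t and observe z^t
    w^t = σ^t P g^t + ā;   ĉ^t = z^t A w^t;   θ = θ − ĉ^t
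end for
```
**Algorithm 1:** GPB

**Table 1.** Summary of notation

| Symbol | Meaning |
|---|---|
| $\ell^t,\ z^t$ | honest and reported observations |
| $A$ | matrix shaping both the estimates and the perturbation |
| $b$ | accumulated bonus vector |
| $\hat c^t=z^tAw^t$ | estimate of $c^t$ |
| $\theta$ | score vector, equal to $\kappa b-\hat c^{1:t}$ after round $t$ |
| $\Theta$ | sum of $\alpha\operatorname{tr}U$ over the widening steps so far |
| $p=e^{-(L-5)^2/2}$ | failure probability allowed for a single event |

## 4 Analysis

### 4.1 Preliminaries

Every sample average, including those inside FIT, uses enough samples to miss its accuracy with conditional probability at most $p$. For the analysis we stop the game at the first miss, so (1) and (2) hold whenever we use them. Section 4.5 shows that the game is unlikely to be stopped. We write $E_t$ for expectation given everything that precedes the draw of $g^t$, including $c^t$.

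The proof combines three inequalities, in which $b$ is the final bonus and $y\in S$ is arbitrary:
$$\textstyle\sum_t c^t\cdot x^t\le z^{1:T}+\kappa, \tag{3}$$
$$z^{1:T}\le(\hat c^{1:T}-\kappa b)\cdot y+O(\kappa d\ln T), \tag{4}$$
$$(\hat c^{1:T}-\kappa b)\cdot y\le c^{1:T}\cdot y. \tag{5}$$
The first will follow from Azuma's inequality. The second says that GPB competes with every decision under the estimated costs, even after that decision receives its bonus. The third says that the bonus covers the estimation error.

Call a seminorm $N$ on $\mathbb R^d$ *tame* if $\Pr[N(g)\le1]\ge3/4$. We use two standard facts about a 1-Lipschitz function $f$: $\operatorname{Var}f(g)\le1$, and $E\,e^{\lambda(f(g)-Ef(g))}\le e^{\lambda^2/2}$.

**Lemma 1.** *If $N$ is tame, then $N(w)\le|w|$ for all $w$. Moreover, $E\,e^{\lambda N(Pg)}\le e^{3\lambda+\lambda^2/2}$ for every orthogonal projection $P$ and every $\lambda\ge0$.*

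*Proof.* The seminorm $N$ is a supremum of functions $w\mapsto|u\cdot w|$. Each such $u$ satisfies $\Pr[|u\cdot g|\le1]\ge3/4>\Pr[|g_1|\le1]$, so $|u|\le1$. This proves the first claim and shows that $N$ is 1-Lipschitz.

Chebyshev's inequality and tameness now give $EN(g)\le3$. Since $Pg=E[g\mid Pg]$, Jensen's inequality gives $EN(Pg)\le3$. Apply the exponential bound to $f(g)=N(Pg)$. □

### 4.2 The Total Amount of Widening

Let $\Delta_0=I/(8d)$ and $b_0=\mathbf 1$. For the $j$th widening step, let $\Delta_j=\alpha AU$ and $b_j=\alpha\rho$. At every moment $A=\sum_j\Delta_j$ and $b=\sum_jb_j$, summed over the pieces created so far. Define
$$N_j(w)=\max_{y\in S}\frac{|y\cdot\Delta_jw|}{b_j\cdot y}.$$
Since $E\max_{y\in S}|y\cdot g|\le2d$, Markov's inequality shows that $N_0$ is tame.

**Lemma 2.** *Suppose the $j$th widening step occurs in round $t$, and let $\mu^*=\mu_{t-1}(\theta,A)$ just before it. Then:*

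*(a) $\operatorname{tr}U\ge\varepsilon/8$, $\;0<\rho\cdot y\le8\sqrt d$ for all $y\in S$, and $|\rho|\le8d$.*

*(b) $N_j$ is tame.*

*(c) $\rho\cdot\mu^*\le5\operatorname{tr}U$. Also, $E[x(g)\cdot AUg]\le\operatorname{tr}U$ for every $K$-valued function $x(g)$ with mean $\mu^*$.*

*Proof.* Put $\rho_0=h(v)\mathbf 1-v$. On $S$, the function $\rho_0\cdot y$ takes values in $[0,4\sqrt d]$ and has minimum $0$. Therefore
$$f(g):=\max_{y\in S}\big(|y\cdot AUg|-\rho_0\cdot y\big)\ge0.$$
Inequality (2) can be rewritten as
$$Ef(g)+\rho_0\cdot\mu\le\operatorname{tr}U-\varepsilon/8,$$
and both terms on the left are nonnegative. Part (a) follows, using $\rho=\rho_0+4(\operatorname{tr}U)\mathbf 1$, $\operatorname{tr}U\le\sqrt d$ and $e_i\in S$.

By Markov's inequality, $f(g)\le4\operatorname{tr}U$ with probability at least $3/4$. This is (b).

Finally, $|\rho_0\cdot(\mu^*-\mu)|=|v\cdot(\mu^*-\mu)|\le\varepsilon/8$, so $Ef(g)+\rho_0\cdot\mu^*\le\operatorname{tr}U$. This gives both claims in (c), since $x\cdot AUg\le f(g)+\rho_0\cdot x$ for all $x\in K$. □

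**Theorem 1.** *At all times, $A$ is invertible, $\Theta=O(d\ln T)$ and $\|A\|\le\mathrm{poly}(T)$. The number of widening steps is at most a deterministic bound $J=\mathrm{poly}(T,L)$.*

*Proof.* We have $\alpha\le\varepsilon/16$, and $|\operatorname{tr}U^k|\le\|U\|^k\le1$ for $k\ge2$. The power series of the logarithm and Lemma 2(a) give
$$\ln\det(I+\alpha U)\ge\alpha\operatorname{tr}U-\alpha^2\ge\tfrac12\alpha\operatorname{tr}U.$$
Hence $\det A\ge(8d)^{-d}e^{\Theta/2}$.

Lemma 2(a) also shows that the step sizes sum to at most $8\Theta/\varepsilon=16T\Theta$. Applying Lemma 1 to each $N_j$ gives $|e_i\cdot Aw|\le(b\cdot e_i)|w|$. So every row of $A$ has length at most $1+128\sqrt d\,T\Theta$. By Hadamard's inequality,
$$\Theta\le2d\ln\!\big(8d\,(1+128\sqrt d\,T\Theta)\big).$$
Since $d\le T$, this forces $\Theta=O(d\ln T)$, and then $\|A\|\le\mathrm{poly}(T)$. As $\kappa\le13LT$, every step size is at least $1/\mathrm{poly}(T,L)$. The bound on their sum therefore bounds their number. □

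### 4.3 High Probability Bounds on the Estimated Costs

We first examine a single round. Define
$$\xi^t=\ell^tw^t-E_t[\ell^tw^t],\qquad r^t=E_t[\ell^tw^t]-A^{-1}c^t,$$
where $A$ is the matrix in use when $x^t$ is played.

**Lemma 3.** *In every round $a\ne0$, and the following hold.*

*(a) $|r^t|\le5/\sqrt T$.*

*(b) If $N$ is tame and determined before $g^t$ is drawn, then $N(w^t)\le L$ except with conditional probability $p$.*

*(c) $E_t\,\varphi(\xi^t)\le E\,\varphi(11g)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$.*

*Proof.* Write $\Gamma=\Gamma(\pi)$ and $m=m(\pi)$. Let $c$ be any vector with $|c\cdot x|\le1$ on $S$. Then
$$\Gamma^\top A^{-1}c=E[\sigma(c\cdot x)g],$$
and this vector has length at most $1$. By (1), $|A^{-1}c|\le2$. Taking $c=\mathbf 1$ and using $a\cdot A^{-1}\mathbf 1=\mu'\cdot\mathbf 1=1$, we find $|a|\ge1/2$. Thus $|\bar a|\le2$.

(a) We have
$$E_t[\ell^tw^t]=P\Gamma^\top A^{-1}c^t+(c^t\cdot m)\bar a,\qquad A^{-1}c^t=PA^{-1}c^t+(c^t\cdot\mu')\bar a.$$
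So $|r^t|\le2\varepsilon+2|c^t\cdot(m-\mu')|$.

Since $1\le s_{t-1}^2/s_t^2\le1+1/T$, the relative entropy of $s_{t-1}g$ with respect to $s_tg$ is at most $d/(4T^2)$. Pinsker's inequality gives
$$|c^t\cdot(\mu_{t-1}(\theta,A)-\mu_t(\theta,A))|\le\sqrt d/T.$$
The errors in $m$, $\mu$ and $\mu'$ add at most $\frac54\varepsilon\sqrt d$, so $|c^t\cdot(m-\mu')|\le2\sqrt d/T$. Hence $|r^t|\le5\sqrt d/T\le5/\sqrt T$.

(b) By Lemma 1, $N(w^t)\le N(Pg^t)+2$. Apply Markov's inequality to $e^{\lambda N(Pg^t)}$ with $\lambda=L-5$.

(c) Let $\bar\varphi(u)=(\varphi(u)+\varphi(-u))/2$. This function is even and convex, so $\bar\varphi(\lambda u)\le\bar\varphi(u)$ for $|\lambda|\le1$. Put $X=\ell^tw^t$, and let $X'$ be a conditionally independent copy. By convexity,
$$E_t\varphi(\xi^t)\le E_t\varphi(X-X')\le E_t\bar\varphi(2X)\le E_t\bar\varphi(2w^t)\le\tfrac12E\bar\varphi(4Pg)+\tfrac12\bar\varphi(4\bar a).$$
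Now $Pg=E[g\mid Pg]$, and $4\bar a=\lambda E[\operatorname{sgn}(\bar a\cdot g)\,g]$ with $\lambda=4|\bar a|\sqrt{\pi/2}\le11$. By Jensen's inequality, both $E\bar\varphi(4Pg)$ and $\bar\varphi(4\bar a)$ are at most $E\bar\varphi(11g)=E\varphi(11g)$. □

The matrix $A$ depends on earlier noise, so we cannot treat it as fixed. Each piece $\Delta_j$, however, multiplies only noise that arrives after its creation. We therefore bound the error piece by piece.

**Theorem 2.** *Except with probability $(J+1)(T+1)p$, either the game is stopped or*
$$|(\hat c^{1:T}-c^{1:T})\cdot y|\le\kappa\,b\cdot y\qquad\text{for all }y\in S.$$

*Proof.* Let $t_j$ be the round in which piece $j$ is created, with $t_0=1$. In round $t$,
$$\hat c^t-c^t=A\big((z^t-\ell^t)w^t+\xi^t+r^t\big).$$
Expanding $A$ and exchanging the sums gives
$$\hat c^{1:T}-c^{1:T}=\sum_j\Delta_jZ_j,\qquad Z_j=\sum_{t\ge t_j}\big((z^t-\ell^t)w^t+\xi^t+r^t\big).$$
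Since $|y\cdot\Delta_jZ_j|\le N_j(Z_j)\,b_j\cdot y$, it suffices to show that $N_j(Z_j)\le\kappa$ for every $j$.

Fix $j\le J$ and condition on the history up to the creation of piece $j$, if it is created. This fixes $t_j$ and the tame seminorm $N_j$. We bound the three parts of $Z_j$.

*Corruption.* By Lemma 3(b), except with probability $Tp$, we have $N_j(w^t)\le L$ for all $t\ge t_j$. The first part then has seminorm at most $LC$, however the reports were chosen.

*Noise.* Set $\xi^t=0$ after the game is stopped, so that Lemma 3(c) continues to hold. Use that lemma to replace $\xi^T,\xi^{T-1},\dots,\xi^{t_j}$ in turn by independent copies of $11g$. For every convex $\varphi$, this yields
$$E\,\varphi\Big(\sum_{t\ge t_j}\xi^t\Big)\le E\,\varphi\big(11\sqrt{T-t_j+1}\,g\big)\le E\,\varphi(11\sqrt T g).$$
Take $\varphi(u)=\exp\big((L-3)N_j(u)/(11\sqrt T)\big)$. By Lemma 1 and Markov's inequality, the second part has seminorm at most $11L\sqrt T$, except with probability $e^{-(L-3)^2/2}\le p$.

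*Bias.* By Lemmas 1 and 3(a), the third part has seminorm at most $5\sqrt T\le L\sqrt T$.

The three bounds sum to $\kappa$. A union bound over $j$ completes the proof. □

### 4.4 Relating the Reported Loss to the Estimated Costs

We prove (4) by following the value of the perturbed leader through the game.

**Theorem 3.** *Except with probability $2Tp$, either the game is stopped or*
$$z^{1:T}+h(\kappa b-\hat c^{1:T})\le7\kappa\Theta+2\kappa+2d+L\sqrt d.$$

*Proof.* We treat the two kinds of update separately.

*Widening steps.* Let $\tilde h(\theta)=E\,h(\theta+g')$. Its gradient lies in $K$. Its Hessian is $E[\mathcal R(\theta+g')g'^\top]$, which has operator norm at most $2\sqrt d$. Hence
$$\tilde h(\theta+u)\le\tilde h(\theta)+u\cdot\nabla\tilde h(\theta)+\sqrt d\,|u|^2.$$
For a widening step in round $t$, apply this at the point $\theta+s_{t-1}Ag$, with $u=\alpha(\kappa\rho+s_{t-1}AUg)$, and take expectations. By Lemma 2(c), the linear term is at most $\alpha(5\kappa+s_{t-1})\operatorname{tr}U$. By Lemma 2(a), the quadratic term is at most
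$$\sqrt d\,\alpha^2\kappa^2(64d^2+\|A\|^2)=\alpha\varepsilon/16\le\alpha\operatorname{tr}U.$$
So the step raises $F_{t-1}(\theta,A)$ by at most $7\kappa\alpha\operatorname{tr}U$.

*Cost updates.* Let $(\theta,A)$ be the state when $x^t$ is played, and let $\mu^*=\mu_t(\theta,A)$. The function
$$B(w)=F_t(\theta+Aw,A)-F_t(\theta,A)-\mu^*\cdot Aw$$
is convex and nonnegative, and $B(0)=0$. Since $s_{t-1}^2=s_t^2+(8L)^2$,
$$Q:=E\,B(8Lg)=F_{t-1}(\theta,A)-F_t(\theta,A).$$
The set $\{w:B(8Lw)+B(-8Lw)\le8Q\}$ is closed, convex and symmetric. By Markov's inequality its Gaussian measure is at least $3/4$; when $Q=0$ it is the whole space. It is therefore the unit ball of a tame seminorm $N$. The norm $|w|/(2\sqrt d)$ is also tame. By Lemma 3(b), except with probability $2p$,
$$N(w^t)\le L\qquad\text{and}\qquad|w^t|\le2L\sqrt d.$$

The first bound and $|z^t|\le1$ give $B(-8z^tw^t)\le8Q$. By convexity, $B(-z^tw^t)\le Q$, which says that
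$$F_t(\theta-\hat c^t,A)\le F_{t-1}(\theta,A)-\mu^*\cdot\hat c^t.$$
By construction, $\mu'\cdot\hat c^t=z^t\,a\cdot w^t=z^t$. The accuracy of $\mu'$ gives $|(\mu^*-\mu')\cdot\hat c^t|\le\varepsilon|w^t|/8\le L\sqrt d/T$. Thus
$$F_t(\theta-\hat c^t,A)\le F_{t-1}(\theta,A)-z^t+L\sqrt d/T.$$

*Summing.* The initial value is $F_0(\kappa\mathbf 1,\Delta_0)\le\kappa+s_0/4+2d\le2\kappa+2d$. By Jensen's inequality, the final value is at least $h(\kappa b-\hat c^{1:T})$. Adding the inequalities for all updates proves the theorem. □

### 4.5 A Bound on the Regret of GPB

**Theorem 4.** *For every compact $S\subseteq\mathbb R^n$ and every adversary of Section 2, with probability at least $1-\delta$, GPB has*
$$\mathrm{regret}=O\!\left(n\,(\sqrt T+C)\,\ln T\,\sqrt{\ln(T/\delta)}\right),$$
*where the implied constant is absolute. Its running time, including oracle calls, is polynomial in $n$, $T$ and $\ln(1/\delta)$.*

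*Proof.* By Theorem 1 and Lemma 4 of Appendix A, at most $\mathrm{poly}(T,L)$ sample averages are computed before the game ends or is stopped. So it is stopped with probability at most $\mathrm{poly}(T,L)\,p$.

By the Azuma–Hoeffding inequality, $\sum_t(c^t\cdot x^t-\ell^t)\le L\sqrt T$ except with probability $e^{-L^2/2}\le p$. Together with $\ell^{1:T}\le z^{1:T}+C$, this gives (3). Theorems 1 and 3 give (4), and Theorem 2 gives (5). Chaining the three inequalities bounds the regret by $O(\kappa d\ln T)$, as claimed.

The total failure probability is at most $\mathrm{poly}(T,L)\,e^{-(L-5)^2/2}$, for a polynomial that does not depend on $c_0$. This is at most $\delta$ when $c_0$ is large enough.

Every coordinate that we average is bounded in absolute value by $\mathrm{poly}(T)$ or by $\mathrm{poly}(T)|g_i|$, and is needed to accuracy $1/\mathrm{poly}(T)$. By subgaussian concentration, $\mathrm{poly}(T,L)$ samples suffice for each average. So a run in which no average misses takes polynomial time. To bound the time of every run, the algorithm plays $e_1$ for the rest of the game if it exceeds this bound or meets $a=0$. Either event can occur only after a miss. □

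Taking $\delta=1/T$ gives a statement in the terms of [1].

**Corollary 1.** *Suppose the adversary may replace $c^t$, after seeing $x^t$, by any $\tilde c^t$ with $|\tilde c^t\cdot x|\le1$ on $S$, subject to $\sum_t\max_{x\in S}|(\tilde c^t-c^t)\cdot x|\le C$. The algorithm pays and observes $\tilde c^t\cdot x^t$. Then GPB satisfies*
$$E\Big[\sum_t\tilde c^t\cdot x^t\Big]\le E\Big[\min_{y\in S}\tilde c^{1:T}\cdot y\Big]+O\big(n(\sqrt T+C)\ln^{3/2}T\big).$$

*Proof.* Apply Theorem 4 with $\ell^t=c^t\cdot x^t$ and $z^t=\tilde c^t\cdot x^t$. The regrets for the two cost sequences differ by at most $2C$, and the failure event contributes at most $2$ to the expectation. □

The case $C=0$ is exactly the setting of Theorem 4 of [1].

## 5 Conclusions and Open Problems

An offline oracle suffices for regret $\tilde O(n\sqrt T+nC)$ in polynomial time, against an adversary that adapts to the past and, within a budget, to the current decision. By [8, 13], this rate is optimal up to logarithms whenever it is below $T$. Appendix B shows that efficient oracle algorithms cannot improve the second term even against a much weaker form of corruption.

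Three limitations remain. Like the algorithm of [2], GPB needs an upper bound on $C$, and we do not know the best efficient guarantee without one. We have not optimized the logarithmic factors. Finally, the running time is a polynomial of high degree, whereas the algorithm of [1] makes at most one oracle call per round. Can the optimal rate under corruption be reached at a comparable cost?

## References

1. McMahan, H.B., Blum, A.: Online geometric optimization in the bandit setting against an adaptive adversary. COLT (2004)
2. Di, Q., Gu, Q.: Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243 (2026)
3. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. COLT (2003)
4. Awerbuch, B., Kleinberg, R.: Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC (2004)
5. Dani, V., Hayes, T.: Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. SODA (2006)
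6. Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., Tewari, A.: High-probability regret bounds for bandit online linear optimization. COLT (2008)
7. Zimmert, J., Lattimore, T.: Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. COLT (2022)
8. Dani, V., Hayes, T., Kakade, S.: The price of bandit information for online optimization. NIPS (2007)
9. Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M.: Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS (2020)
10. Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
11. Hazan, E., Karnin, Z.: Volumetric spanners: An efficient exploration basis for learning. JMLR (2016)
12. Liu, H., Tajdini, A., Wagenmaker, A., Wei, C.-Y.: Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533 (2024)
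13. Bogunovic, I., Losalka, A., Krause, A., Scarlett, J.: Stochastic linear bandits robust to adversarial attacks. AISTATS (2021)
14. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. (2002)
15. Abernethy, J., Rakhlin, A.: Beating the adaptive bandit with high probability. COLT (2009)
16. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. COLT (2014)
17. Rakhlin, A., Shamir, O., Sridharan, K.: Relax and randomize: From value to algorithms. NIPS (2012)
18. Wei, C.-Y.: Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818 (2026)
19. Gilbert, E.: An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J. Control (1966)
20. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Approximation of diameters: Randomization doesn't help. FOCS (1998)
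21. Lattimore, T., Szepesvári, C., Weisz, G.: Learning with good feature representations in bandits and in RL with a generative model. ICML (2020)

## A Specification of the Subroutine FIT

FIT is Gilbert's nearest-point method [19], applied to the moments of rules. We regard $\Phi(\pi)=(\Gamma(\pi),m(\pi))$ as a point of Euclidean space. The target is $\Phi^*=(I,\mu)$.

For a direction $\omega=(U,v)$, let $\pi_\omega$ be the rule that picks $(\sigma,x)$ to maximize $(\sigma AUg+v)\cdot x$. Executing it takes two oracle calls, and
$$\langle\omega,\Phi(\pi_\omega)\rangle=E\max_{y\in S}\big(|y\cdot AUg|+v\cdot y\big). \tag{6}$$

FIT maintains a finite mixture $\pi$ of such rules, starting from $\pi_0$. For each component it computes a sample average within $\varepsilon/8$ of that component's moments. Let $\hat\Phi$ be the corresponding mixture of these averages, so that $|\hat\Phi-\Phi(\pi)|\le\varepsilon/8$. With $\Lambda=6d(1+\|A\|)$, FIT repeats the following steps.

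1. If $|\Phi^*-\hat\Phi|\le\varepsilon/2$, return $\pi$.
2. Set $\omega=(\Phi^*-\hat\Phi)/|\Phi^*-\hat\Phi|$, and compute the sample average $\hat\Psi$ for $\Phi(\pi_\omega)$.
3. If $\langle\omega,\Phi^*-\hat\Psi\rangle\ge\varepsilon/4$, return $\omega$.
4. Otherwise mix $\pi_\omega$ into $\pi$, and $\hat\Psi$ into $\hat\Phi$, with weight $\gamma=\varepsilon^2/(8\Lambda^2)$.

**Lemma 4.** *If its sample averages are accurate, FIT returns within $1+64\Lambda^4/\varepsilon^4$ iterations, and its output satisfies (1) or (2).*

*Proof.* A return in step 1 gives $|\Phi(\pi)-\Phi^*|\le\varepsilon$, which implies (1). A return in step 3 gives $\langle\omega,\Phi(\pi_\omega)\rangle\le\langle\omega,\Phi^*\rangle-\varepsilon/8$, which is (2) by (6).

Every rule has $|\Phi(\pi)|\le2d\|A\|+2\sqrt d$, so $\Phi^*$, $\hat\Phi$ and $\hat\Psi$ are within distance $\Lambda$ of one another. When step 4 is reached, $\langle\omega,\hat\Psi-\hat\Phi\rangle\ge\varepsilon/4$, and hence $\langle\Phi^*-\hat\Phi,\hat\Psi-\hat\Phi\rangle\ge\varepsilon^2/8$. The step therefore lowers $|\Phi^*-\hat\Phi|^2$ by at least
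$$\gamma\varepsilon^2/4-\gamma^2\Lambda^2=\varepsilon^4/(64\Lambda^2).$$
This squared distance is initially at most $\Lambda^2$. □

## B Notions of Corruption

A *weak* adversary commits to the corruption of every decision before seeing $x^t$, and is charged in each round for the largest of these. Against such an adversary, regret $\tilde O(n\sqrt T+\sqrt n\,C)$ is possible with unrestricted computation [12]. We show that this saving of $\sqrt n$ is not available to efficient oracle algorithms. The construction hides one distant point, as in oracle lower bounds for the diameter [20]. It erases the signal on nearly orthogonal decisions, as in lower bounds for misspecified bandits [21].

**Theorem 5.** *Consider a randomized algorithm that always plays in $S$ and learns about $S$ only through its feedback and at most $q\ge1$ oracle calls. Let $n\ge4\ln(4q)$. There are a compact $S\subseteq\mathbb R^n$ with an exact oracle, a fixed cost vector $c$ with $|c\cdot x|\le1$ on $S$, and a fixed feedback function $z:S\to[-1,1]$ with $|z(x)-c\cdot x|\le C/T$, such that*
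$$E[\mathrm{regret}]\ge\frac14\min\Big\{T,\ \frac{nC}{2\ln(4q)}\Big\}.$$

*Proof.* Let $\beta=\sqrt{2\ln(4q)/n}$, so that $\beta^2\le1/2$, and let $\lambda=\min\{1,C/(T\beta^2)\}$. Draw a uniformly random unit vector $u$ and set
$$S=\{x:|x|\le1,\ |u\cdot x|\le\beta\}\cup\{u/\beta\},\qquad c=-\lambda\beta u.$$
The point $u/\beta$ is optimal, with cost $-\lambda$, and its cost is reported truthfully. Every other point has $|c\cdot x|\le\lambda\beta^2\le C/T$, and its cost is reported as $0$.

If a query $\theta\ne0$ has $|u\cdot\theta|\le\beta|\theta|$, then $\theta/|\theta|$ maximizes $\theta\cdot x$ over $S$, and we let the oracle return it. On the query $0$ the oracle returns $0$.

Now simulate the algorithm, with the same coins, using the oracle of the unit ball and zero feedback. The simulated queries and plays are independent of $u$. By the spherical cap bound, each query violates $|u\cdot\theta|\le\beta|\theta|$ with probability at most $2e^{-n\beta^2/2}=1/(2q)$. Almost surely, no simulated play equals $u/\beta$.

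So with probability at least $1/2$, the real run coincides with the simulation and never plays $u/\beta$. Its regret is then at least $\lambda T(1-\beta^2)\ge\lambda T/2$. Regret is never negative on these instances, so its expectation is at least $\lambda T/4$. Some fixed $u$ attains this bound. □

For example, take $T=n^3$ and $C=n^2$. The unrestricted bound is $\tilde O(n^{5/2})$, and Theorem 5 shows that reaching it requires $\exp(\tilde\Omega(\sqrt n))$ oracle calls. Among algorithms that make polynomially many calls, GPB is therefore optimal up to logarithms under both notions of corruption.
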